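# Minimax-Optimal Sharing of Unlabeled Data in Kernel Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) from $N_1$ trajectories with rewards and $N_2$ trajectories without, when Bellman backups lie in a ball of a reproducing kernel Hilbert space (RKHS). The guarantee of Lai, Chang and Wu (2025) for this problem pays the square root of the maximum information gain, and uses only a $1/H$ fraction of the transitions at each of the $H$ steps. We remove both losses. We also charge the regularization bias only to the mean feature of the target policy, so that the rate depends on the spectrum of the kernel under that policy alone. For a Hölder kernel, coverage coefficient $C$ and eigenvalues $O(j^{-d})$, the suboptimality is

$$\tilde O\Big(H\,(C/N_1)^{\frac d{2d+2}}+H^2\,(C/N)^{\frac d{2d+2}}\Big),\qquad N=N_1+N_2.$$

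For $C\ge32H$ we prove a lower bound that matches this up to logarithms. The results are statistical: we do not claim that the algorithm runs in polynomial time.

## 1 Introduction

Offline RL learns a policy from logged trajectories. Logs of states and actions are often plentiful, while rewards must be supplied by an annotator. It is therefore useful to know how much each kind of data is worth.

Hu et al. (2023) addressed this for linear Markov decision processes (MDPs) by labeling the reward-free data pessimistically. Lai et al. (2025) extended the approach to kernels. Their Theorem 4.3 bounds the suboptimality by the confidence widths along an optimal policy, multiplied by the square root of the maximum information gain.

This bound has three sources of slack. The information gain grows polynomially for kernels of finite smoothness. The data are split into $H$ folds. Finally, the worst-case regularization bias is charged at every state-action pair, although one function need not attain it at all pairs together. For eigenvalues of order $j^{-d}$, the resulting estimate under single-policy coverage is $N^{-1/2+1/d}$, which does not tend to zero when $d\le2$. We ask:

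*What is the optimal rate for sharing unlabeled data under kernel function approximation?*

Our contributions are as follows.

- **No information gain and no $H$-fold split.** Theorem 4.3 replaces the information gain by a factor that is polylogarithmic for every Hölder kernel. Its widths are computed from the whole dataset. It assumes neither eigenvalue decay nor coverage.
- **Separate accounting of noise and bias.** The bias is measured only in the direction of the target policy's mean feature. The bound holds at the best regularization level for each step, and the algorithm need not know that level.
- **Rates for infinite spectra.** Corollary 4.6 gives the rate $N^{-1/2+1/(2d+2)}$ for every $d>1$, and $N^{-1/4}$ without a decay assumption. The spectrum under other policies does not enter.
- **Matching lower bounds.** For $C\ge32H$, Theorem 4.7 shows that these rates are optimal in $N_1$, $N$, $H$ and $C$, up to logarithms.

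## 2 Related Works

Table 1 compares the terms that account for unknown transitions.

**Table 1.** Cost of one step, up to logarithms, for rewards in $[0,1]$. Here $\Lambda_\lambda$ is the regularized data covariance and $\bar\phi=\mathbb E_\pi\phi$. In the linear rows $d$ is the dimension. The kernel rows take fixed norm bounds and a Hölder kernel, and $G$ is the maximum information gain.

| Work | Setting | Cost |
|---|---|---|
| Jin et al. (2021) | linear | $Hd\,\mathbb E_\pi\Vert\phi\Vert_{\Lambda_1^{-1}}$ |
| Xiong et al. (2023), Theorem 1 | linear, uniform coverage | $H\sqrt d\,\mathbb E_\pi\Vert\phi\Vert_{\Lambda_1^{-1}}$ |
| Zanette et al. (2021) | linear | $H\sqrt d\,\Vert\bar\phi\Vert_{\Lambda_1^{-1}}$ |
| Lai et al. (2025) | kernel, $N/H$ samples per step | $H\sqrt G\,\mathbb E_\pi\Vert\phi\Vert_{\Lambda_1^{-1}}$ |
| Theorem 4.3 | kernel, $N$ samples per step | at most $H\inf_{\lambda\ge1}\{\mathbb E_\pi\Vert\phi\Vert_{\Lambda_\lambda^{-1}}+\sqrt\lambda\Vert\bar\phi\Vert_{\Lambda_\lambda^{-1}}\}$ |

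### 2.1 Offline Reinforcement Learning

Pessimistic value iteration (PEVI) subtracts a pointwise bonus (Jin et al., 2021; Xiong et al., 2023). A second family of methods is pessimistic only at the initial state (Zanette et al., 2021; Xie et al., 2021; Nguyen-Tang and Arora, 2023). These methods average errors along the target policy, but pay for the complexity of the entire value and policy classes. Our bound contains a guarantee of each type. The exponent $d/(2d+2)$ itself is the classical one of nonparametric regression. Our contribution is to attain it from the target policy's spectrum alone, with sharp dependence on $H$ and $C$.

Confidence intervals without information gain are known for fixed designs. Kayal et al. (2025) use them for reward-free exploration, with a generative model or at the cost of a factor $H$ in samples. Hu and Simchi-Levi (2026) study minimax regret for Sobolev kernels. In both works the learner collects its own data.

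We borrow several ideas. Our objective is the weight–value Lagrangian of minimax off-policy evaluation (Uehara et al., 2020; Jiang and Huang, 2020; Feng et al., 2021), which also underlies primal-dual offline RL (Gabbianelli et al., 2024). The $\ell_1$-type penalty follows the $\ell_\infty$ confidence sets of Li et al. (2022) for contextual bandits. Matching features by playing a no-regret learner against best responses comes from imitation learning (Syed and Schapire, 2007; see also Sun et al., 2019).

### 2.2 Offline Data Sharing

Yu et al. (2022) assign reward zero to unlabeled transitions. Hu et al. (2023) and Lai et al. (2025) assign a lower confidence bound. Lai et al. derive explicit rates under a uniform coverage condition, and note in their Remark 4.9 that it cannot hold when the spectrum is infinite. Our coverage condition is compatible with infinite spectra.

## 3 Background

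### 3.1 Episodic Markov Decision Process

The state space $\mathcal S$ and action space $\mathcal A$ are compact subsets of Euclidean spaces, and $\mathcal Z=\mathcal S\times\mathcal A$. Step $h\in[H]$ has reward $r_h:\mathcal Z\to[0,1]$ and transition operator $(\mathbb P_hV)(z)=\mathbb E[V(s_{h+1})\mid z_h=z]$. Policies are Markov and may be randomized. Writing $f(s,\pi_h)$ for the average of $f(s,\cdot)$ under $\pi_h(\cdot\mid s)$, we have

$$Q_h^\pi=r_h+\mathbb P_hV_{h+1}^\pi,\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h),\qquad V_{H+1}^\pi=0.$$

The initial state $s_0$ is known, and $\mathbb E_\pi$ refers to trajectories started there. We set $\operatorname{SubOpt}(\hat\pi)=\sup_\pi V_1^\pi(s_0)-V_1^{\hat\pi}(s_0)$. The symbol $\lesssim$ hides absolute constants.

### 3.2 Assumption on the Offline Data

The dataset $\mathcal D$ consists of $N=N_1+N_2$ i.i.d. trajectories $(z_h^\tau)_{h\le H}$ of an unknown behavior policy, where $z_h^\tau=(s_h^\tau,a_h^\tau)$. The $N_1$ trajectories in $\mathcal D_1\subset\mathcal D$ carry labels $y_h^\tau=r_h(z_h^\tau)+\epsilon_h^\tau$. The noises are centered, 1-sub-Gaussian, and independent of each other and of the trajectories.

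To avoid rounding, let $N_1\ge4$ and $N_2\ge0$ be multiples of four. We halve both the labeled and the unlabeled data. This gives a *planning half* $\mathcal D^{\rm p}\supset\mathcal D_1^{\rm p}$ and an *extraction half* $\mathcal D^{\rm e}\supset\mathcal D_1^{\rm e}$, each with $n=N/2$ trajectories.

### 3.3 Reproducing Kernel Hilbert Space

Let $k$ be a continuous kernel on $\mathcal Z$ with $k(z,z)\le1$. Its RKHS has norm $\|\cdot\|$ and feature map $\phi(z)=k(z,\cdot)$. We use the model assumption of Lai et al. (2025, Assumption 3.2 and Section 4.1).

**Assumption 3.1.** For every $h$ and every measurable $V:\mathcal S\to[0,H]$, we have $\|r_h+\mathbb P_hV\|\le R_QH$ and $\|r_h\|\le R_r$.

Put $F=R_QH$. We may assume $R_Q\ge1$ and $1\le R_r\le F$. Define

$$\mathcal F=\{f:\|f\|\le F,\ 0\le f\le H\},\qquad V_f(s)=\max_af(s,a).$$

The set $\mathcal F$ is closed and convex, and contains every $Q_h^\pi$. Subtracting the case $V=0$ of the assumption, and then taking $V\equiv H$, gives

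$$\|\mathbb P_hV\|\le2F\quad(0\le V\le H),\qquad\|\mathbf 1\|\le2R_Q.\tag{1}$$

For a set $\mathcal E$ of trajectories, let

$$\Phi_h^{\mathcal E}f=(f(z_h^\tau))_{\tau\in\mathcal E},\qquad K_h^{\mathcal E}=\Phi_h^{\mathcal E}(\Phi_h^{\mathcal E})^\top,\qquad\Lambda_{h,\lambda}^{\mathcal E}=\lambda I+(\Phi_h^{\mathcal E})^\top\Phi_h^{\mathcal E}.$$

Let $\operatorname{rk}_\lambda K$ be the number of eigenvalues of $K$ above $\lambda$. Write $\bar\phi_h^\pi=\mathbb E_\pi\phi(z_h)$ and $\Sigma_h^\pi=\mathbb E_\pi[\phi(z_h)\phi(z_h)^\top]$, and let $\Sigma_h^{\rm b}$ be the same second moment for the data.

Fix a finite set $\mathcal Z_0$ such that every $\phi(z)$ is within $1/N$ of $\phi(\mathcal Z_0)$. For $\delta\in(0,1)$, set

$$\iota=\log(100|\mathcal Z_0|NH/\delta),\qquad\lambda_0=10\iota.$$

If $\mathcal Z\subset\mathbb R^{d_0}$ and $k$ is Hölder continuous, we can take $\log|\mathcal Z_0|=O(d_0\log N)$. This includes the squared exponential and all Matérn kernels. The notation $\tilde O$ hides powers of $\iota$.

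### 3.4 The Guarantee for Pessimistic Value Iteration

Let $G(q)$ be the largest value of $\frac12\log\det(I+K)$ over Gram matrices of $q$ points. For fixed norm bounds and up to logarithms, Theorem 4.3 of Lai et al. bounds the suboptimality by

$$\sum_{h=1}^H\Big(\sqrt{G(N_1)}\;\mathbb E_{\pi^*}\|\phi(z_h)\|_{(\Lambda_{h,1}^{\mathcal D_1})^{-1}}+H\sqrt{G(N/H)}\;\mathbb E_{\pi^*}\|\phi(z_h)\|_{(\Lambda_{h,1}^{\widetilde{\mathcal D}_h})^{-1}}\Big).\tag{2}$$

Here $\widetilde{\mathcal D}_h$ is a fold of $N/H$ trajectories, and $G$ is estimated from an eigenvalue decay assumption.

## 4 Unsupervised Data Sharing by Weighted Planning

The algorithm has two stages. The first chooses signed weights on the planning half, which stand in for the occupancy measure of a policy. The second uses the extraction half to turn these weights into a policy. No policy appears in the first stage, so we need no uniform convergence over policies.

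**A norm on weights.** For each $h$ and $\mathcal E\in\{\mathcal D_1^{\rm p},\mathcal D^{\rm p}\}$, form a dictionary in $\mathbb R^{\mathcal E}$. It consists of an orthonormal eigenbasis of $K_h^{\mathcal E}$ and the ridge weight vectors

$$\Phi_h^{\mathcal E}(\Lambda_{h,\lambda}^{\mathcal E})^{-1}\phi(z),\qquad z\in\mathcal Z_0,\quad\lambda\in\{\lambda_0+1,\dots,\lambda_0+N\}.$$

It has at most $2N|\mathcal Z_0|$ elements. Define

$$\|w\|_*=\min\Big\{\sum_x|c_x|\,\|x\|_2:\ w=\sum_xc_xx\Big\},$$

where $x$ ranges over the dictionary for the step and dataset to which $w$ belongs.

**The objective.** Take transition weights $w_h\in\mathbb R^{\mathcal D^{\rm p}}$ and reward weights $v_h\in\mathbb R^{\mathcal D_1^{\rm p}}$, and put

$$m_h=\sum_\tau w_{h,\tau}\phi(z_h^\tau),\qquad m_h'=\sum_\tau v_{h,\tau}\phi(z_h^\tau).$$

Let $\hat\mu_1(V)=\mu_1(V)=V(s_0)$. For $h\ge2$, let

$$\hat\mu_h(V)=\sum_\tau w_{h-1,\tau}V(s_h^\tau),\qquad\mu_h(V)=\langle m_{h-1},\mathbb P_{h-1}V\rangle.$$

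The functional $\mu_h$ is used only in the analysis. With $y_h$ the vector of planning labels, define

$$p(w_h)=H\sqrt\iota\,\big(\|w_h\|_*+R_Q\log N\,\|w_h\|_2\big),$$

$$L(w,v)=\sum_{h=1}^H\Big[\langle v_h,y_h\rangle-\sqrt{2\iota}\,\|v_h\|_*-R_r\|m_h-m_h'\|+\inf_{f\in\mathcal F}\big\{\hat\mu_h(V_f)-\langle m_h,f\rangle\big\}-c_0\,p(w_h)\Big].$$

Here $c_0=c_1+c_2$, with the absolute constants of Propositions 4.1 and 4.2. The first three terms estimate the reward pessimistically. The infimum charges for inconsistency between the weights at consecutive steps.

> **Algorithm 1: Data Sharing by Weighted Planning**
>
> 1. Maximize the continuous function $L(w,v)$ subject to $\|w_h\|_2,\|v_h\|_2\le1$ for all $h$.
> 2. For each $h$, compute $\hat\pi_h$ from the maximizing weights by Algorithm 2 (Appendix A).
> 3. Return $\hat\pi=(\hat\pi_h)_{h\le H}$.

All maximizers are selected measurably.

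### 4.1 Pessimistic Value Estimation

The first proposition controls the noise for all weights at once. This is what allows every step to use the same trajectories.

**Proposition 4.1.** With probability at least $1-\delta/10$, for all weights and all $f\in\mathcal F$,

$$|\langle v_h,y_h\rangle-\langle m_h',r_h\rangle|\le\sqrt{2\iota}\,\|v_h\|_*\quad(h\le H),$$

$$|\hat\mu_{h+1}(V_f)-\mu_{h+1}(V_f)|\le c_1\,p(w_h)\quad(h<H).$$

*Proof.* See Appendix B.1.

The noiseless counterpart of the objective is

$$J(w)=\sum_{h=1}^H\big(\langle m_h,r_h\rangle+\Delta_h\big),\qquad\Delta_h=\inf_{f\in\mathcal F}\{\mu_h(V_f)-\langle m_h,f\rangle\}.$$

The next proposition shows that a policy nearly attains this value, even though the weights may be negative.

Let $\Omega$ be the event that, for all $h$, all $\lambda\ge\lambda_0$ and all $\mathcal E\in\{\mathcal D^{\rm p},\mathcal D^{\rm e},\mathcal D_1^{\rm p},\mathcal D_1^{\rm e}\}$,

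$$\tfrac12(\lambda I+|\mathcal E|\Sigma_h^{\rm b})\preceq\Lambda_{h,\lambda}^{\mathcal E}\preceq\tfrac32(\lambda I+|\mathcal E|\Sigma_h^{\rm b}).\tag{3}$$

Lemma C.4 gives $\Pr(\Omega^c)\le64NHe^{-\iota}\le0.64\,\delta$.

**Proposition 4.2.** Let $w$ be any function of the planning half, and let $\hat\pi$ be obtained from it by Algorithm 2. On $\Omega$, outside an event of probability at most $\delta/10$,

$$V_1^{\hat\pi}(s_0)\ge J(w)-c_2F\Big(\sqrt\iota\sum_h\|w_h\|_2+\frac H{\sqrt N}\Big).$$

*Proof.* See Appendix B.2.

### 4.2 Theoretical Analysis

For a dataset $\mathcal E$, a policy $\pi$ and a norm bound $\rho$, abbreviate $\Lambda=\Lambda_{h,\lambda}^{\mathcal E}$ and define

$$\Psi_h^{\mathcal E}(\pi;\rho)=\inf_{\lambda\ge1}\Big\{\min\Big(\mathbb E_\pi\|\phi(z_h)\|_{\Lambda^{-1}},\ \sqrt{\operatorname{rk}_\lambda K_h^{\mathcal E}}\,\|\bar\phi_h^\pi\|_{\Lambda^{-1}}\Big)+\rho\sqrt\lambda\,\|\bar\phi_h^\pi\|_{\Lambda^{-1}}\Big\}.$$

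The minimum accounts for noise, and the last term accounts for bias.

**Theorem 4.3.** Under Assumption 3.1, with probability at least $1-\delta$, the output of Algorithm 1 satisfies, simultaneously for all policies $\pi$,

$$V_1^\pi(s_0)-V_1^{\hat\pi}(s_0)\lesssim\sqrt\iota\,\log N\sum_{h=1}^H\Big[\Psi_h^{\mathcal D_1}(\pi;R_r)+H\,\Psi_h^{\mathcal D}(\pi;R_Q)\Big].$$

*Proof.* See Appendix B.3.

**Remark 4.4.** Taking $\lambda=1$ and applying Jensen's inequality gives

$$\operatorname{SubOpt}(\hat\pi)\lesssim\sqrt\iota\log N\sum_h\Big[R_r\,\mathbb E_{\pi^*}\|\phi(z_h)\|_{(\Lambda_{h,1}^{\mathcal D_1})^{-1}}+R_QH\,\mathbb E_{\pi^*}\|\phi(z_h)\|_{(\Lambda_{h,1}^{\mathcal D})^{-1}}\Big].$$

This is (2) without either information gain, and with the whole dataset in place of one fold. The second branch of the minimum gives a kernel analogue of the bound of Zanette et al. (2021).

Larger values of $\lambda$ give a further polynomial improvement. We quantify it under the usual relative condition number.

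**Assumption 4.5 (Single-Policy Coverage).** For the target policy $\pi$ and some $C\ge1$, we have $\Sigma_h^\pi\preceq C\Sigma_h^{\rm b}$ for all $h$.

This holds, for example, when the density ratio of $\pi$ to the data is at most $C$. The algorithm does not use $C$.

**Corollary 4.6 (Covered Target Policy).** Let $\mathcal N(t)=\max_h\operatorname{tr}\big(\Sigma_h^\pi(\Sigma_h^\pi+tI)^{-1}\big)$ and

$$\varepsilon(q,\rho)=\inf_{t>0}\Big\{\sqrt{C\mathcal N(t)/q}+\rho\sqrt t\Big\}+\rho\sqrt{C/q}.$$

Under Assumptions 3.1 and 4.5, with probability at least $1-\delta$,

$$V_1^\pi(s_0)-V_1^{\hat\pi}(s_0)\lesssim\iota\log N\,\big[H\,\varepsilon(N_1,R_r)+H^2\,\varepsilon(N,R_Q)\big].$$

If the eigenvalues $\sigma_j$ of every $\Sigma_h^\pi$ satisfy one of the conditions below, the corresponding bound holds, with constants depending on the decay parameters.

| Spectrum | Bound on $\varepsilon(q,\rho)$ | Range |
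|---|---|---|
| rank at most $d$ | $(\sqrt d+\rho)\sqrt{C/q}$ | all $q$ |
| $\sigma_j\le C_1e^{-C_2j^d}$, $d>0$ | $\big(\log^{1/(2d)}(eq/C)+\rho\big)\sqrt{C/q}$ | $q\ge C$ |
| $\sigma_j\le C_1j^{-d}$, $d>1$ | $\rho^{\frac1{d+1}}(C/q)^{\frac d{2d+2}}$ | $q\ge C\rho^{2d}$ |
| arbitrary | $\sqrt\rho\,(C/q)^{1/4}$ | $q\ge C\rho^2$ |

The first three rows also hold if the Mercer eigenvalues of $k$ satisfy the stated condition and the eigenfunctions are uniformly bounded, as in Assumption 3.1 of Lai et al.

*Proof.* See Appendix B.4.

For comparison, insert the same coverage condition and the estimate $G(q)=\tilde O(q^{1/d})$ (Vakili et al., 2021) into (2). The resulting exponent of the sample size is $-\frac12+\frac1d$, while ours is $-\frac12+\frac1{2d+2}$. At $d=2$, a bound that does not decay becomes $N^{-1/3}$. For finite rank, the factor $H^{5/2}$ in Corollary 4.8 of Lai et al. becomes $H^2$, and uniform coverage is no longer required.

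**Theorem 4.7 (Lower Bound).** Let $H\ge3$, $C\ge32H$, $R_Q\ge4$ and $4\le R_r\le R_QH$. Let $D$ be a positive integer and $0<\sigma\le1/D$. There is a kernel on $6(D+1)$ state-action pairs with the following property. For all $N_1,N_2$ and every algorithm, some instance satisfies Assumption 3.1, satisfies Assumption 4.5 for an optimal policy $\pi^*$, and has

$$\mathbb E\operatorname{SubOpt}(\hat\pi)\gtrsim H\min\Big\{R_r\sqrt\sigma,\sqrt{\tfrac{CD}{N_1}},1\Big\}+H^2\min\Big\{R_Q\sqrt\sigma,\sqrt{\tfrac{CD}N},\tfrac1H\Big\}.$$

In this instance each $\Sigma_h^{\pi^*}$ has rank at most $D+2$, and all but two of its eigenvalues are at most $\sigma$.

*Proof.* See Appendix B.5.

**Remark 4.8.** Apply Theorem 4.7 once for $(q,\rho)=(N_1,R_r)$ and once for $(q,\rho)=(N,R_Q)$, with the following choices.

- For polynomial decay with $C_1=2^d$, take $D=\lceil(\rho^2q/C)^{1/(d+1)}\rceil$ and $\sigma=(D+2)^{-d}$.
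- For arbitrary spectra, take $D=\lceil\rho\sqrt{q/C}\rceil$ and $\sigma=1/D$.
- For rank $d\ge3$, take $D=d-2$ and $\sigma=1/D$. The case $D=1$ also covers exponential decay when $C_1$ is large enough.

In all these instances $\iota$ is logarithmic. Thus, for $C\ge32H$, fixed norm bounds and large samples, every row of Corollary 4.6 is minimax optimal over its class of kernels and MDPs, up to logarithms. The last two rows are also optimal in $R_r$ and $R_Q$.

## 5 Conclusion

Up to logarithms, labeled and unlabeled data contribute at the rates of kernel regression with $N_1/C$ and $N/C$ samples from the target policy. The horizon factors are $H$ and $H^2$. Neither the information gain nor an $H$-fold split is necessary.

Two questions remain open here. First, unlike PEVI, our planner uses the initial state, and its inner minimization can be nonconvex when weights are negative. We do not know whether a polynomial-time algorithm attains the same bound. Second, our lower bound uses feature coverage with $C\ge32H$. Under stronger coverage, variance weighting as in Xiong et al. (2023) may reduce the power of $H$.

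## References

- Y. Feng, Z. Tang, N. Zhang, Q. Liu (2021). Non-asymptotic confidence intervals of off-policy evaluation: primal and dual bounds. *ICLR*.
- G. Gabbianelli, G. Neu, N. Okolo, M. Papini (2024). Offline primal-dual reinforcement learning for linear MDPs. *AISTATS*.
- H. Hu, D. Simchi-Levi (2026). Minimax regret for Sobolev kernel-based reinforcement learning. arXiv:2610.34045.
- H. Hu, Y. Yang, Q. Zhao, C. Zhang (2023). The provable benefits of unsupervised data sharing for offline reinforcement learning. *ICLR*.
- N. Jiang, J. Huang (2020). Minimax value interval for off-policy evaluation and policy optimization. *NeurIPS*.
- Y. Jin, Z. Yang, Z. Wang (2021). Is pessimism provably efficient for offline RL? *ICML*.
- A. Kayal, S. Vakili, L. Toni, A. Bernacchia (2025). Near-optimal sample complexity in reward-free kernel-based reinforcement learning. *AISTATS*.
- Y.-R. Lai, F.-C. Chang, P.-Y. Wu (2025). Leveraging unlabeled data sharing through kernel function approximation in offline reinforcement learning. *TMLR*. arXiv:2408.12307.
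- G. Li, C. Ma, N. Srebro (2022). Pessimism for offline linear contextual bandits using $\ell_p$ confidence sets. *NeurIPS*.
- T. Nguyen-Tang, R. Arora (2023). On sample-efficient offline reinforcement learning: data diversity, posterior sampling, and beyond. *NeurIPS*.
- A. Pajor, N. Tomczak-Jaegermann (1986). Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS* 97.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.
- W. Sun, A. Vemula, B. Boots, J. A. Bagnell (2019). Provably efficient imitation learning from observation alone. *ICML*.
- U. Syed, R. Schapire (2007). A game-theoretic approach to apprenticeship learning. *NeurIPS*.
- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81.
- J. Tropp (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8.
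- M. Uehara, J. Huang, N. Jiang (2020). Minimax weight and Q-function learning for off-policy evaluation. *ICML*.
- S. Vakili, K. Khezeli, V. Picheny (2021). On information gain and regret bounds in Gaussian process bandits. *AISTATS*.
- T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. *NeurIPS*.
- W. Xiong, H. Zhong, C. Shi, C. Shen, L. Wang, T. Zhang (2023). Nearly minimax optimal offline reinforcement learning with linear function approximation: single-agent MDP and Markov game. *ICLR*.
- T. Yu, A. Kumar, Y. Chebotar, K. Hausman, C. Finn, S. Levine (2022). How to leverage unlabeled data in offline reinforcement learning. *ICML*.
- A. Zanette, M. Wainwright, E. Brunskill (2021). Provable benefits of actor-critic methods for offline reinforcement learning. *NeurIPS*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

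## A Policy Extraction

Index the extraction half by $i\in[n]$, and let $T=n/2$. A critic runs online gradient descent (Zinkevich, 2003), and the policy responds greedily. Within a step, each transition is used at most once.

> **Algorithm 2: Policy Extraction at Step $h$**
>
> 1. If $h=1$, set $u=0$. Otherwise set $u=\Phi_{h-1}^{\mathcal D^{\rm e}}(\Lambda_{h-1,\lambda_0}^{\mathcal D^{\rm e}})^{-1}m_{h-1}$, and draw $i_1,\dots,i_T$ uniformly from $[n]$ without replacement.
> 2. Set $\Gamma=n\|u\|_2+\sqrt T(1+\|m_h\|)$ and $f_1=0$.
> 3. For $t=1,\dots,T$, choose $\alpha_t(s)\in\arg\max_af_t(s,a)$ and set
> $$g_t=\begin{cases}\phi(s_0,\alpha_t(s_0))-m_1,&h=1,\\ n\,u_{i_t}\,\phi\big(s_h^{i_t},\alpha_t(s_h^{i_t})\big)-m_h,&h\ge2,\end{cases}\qquad f_{t+1}=\operatorname{Proj}_{\mathcal F}\big(f_t-\tfrac F\Gamma g_t\big).$$
> 4. Return $\hat\pi_h(\cdot\mid s)=\frac1T\sum_t\delta_{\alpha_t(s)}$.

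## B Proofs of the Main Results

### B.1 Proof of Proposition 4.1

Fix $h$ and condition on the points $(z_h^\tau)_{\tau\in\mathcal D^{\rm p}}$. Both dictionaries at step $h$ are then fixed, and the next states are independent.

**Rewards.** For a dictionary element $x$, we have $|\langle x,\epsilon_h\rangle|\le\sqrt{2\iota}\|x\|_2$ except with probability $2e^{-\iota}$. A union bound and the definition of $\|\cdot\|_*$ give the first claim, except with probability $4N|\mathcal Z_0|e^{-\iota}$.

**One noise vector.** Let $\xi\in\mathbb R^n$ have independent centered coordinates in $[-b,b]$. Consider the closed convex set

$$A=\{\zeta:\ |\langle x,\zeta\rangle|\le b\sqrt{2\iota}\|x\|_2\text{ for all dictionary elements }x\}.$$

Hoeffding's inequality gives $\Pr(\xi\in A)\ge1/2$. By Lemma C.1, $\operatorname{dist}(\xi,A)\le4b\sqrt t$ except with probability $2e^{-t}$. In that case,

$$|\langle w,\xi\rangle|\le b\sqrt{2\iota}\,\|w\|_*+4b\sqrt t\,\|w\|_2\qquad\text{for all }w\in\mathbb R^n.\tag{4}$$

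**Covering $\mathcal F$.** Apply Lemma C.2 on the span of $\phi(\mathcal Z_0)$, with the norm $\max_{z\in\mathcal Z_0}|f(z)|$. A standard Gaussian vector has expected norm at most $\sqrt{2\log(2|\mathcal Z_0|)}\le\sqrt{2\iota}$. Moreover, for $f,f'\in\mathcal F$,

$$\|f-f'\|_\infty\le\max_{\mathcal Z_0}|f-f'|+2F/N.$$

Hence, for $\eta\ge4F/N$, the class $\mathcal F$ contains a supremum-norm $\eta$-net whose log-cardinality is $\lesssim\iota F^2/\eta^2$.

**Chaining.** Let $\eta_j=H2^{-j}$, and let $j_*\ge0$ be the first index with $\eta_{j_*}\le8F/\sqrt N$. Then $j_*\le\log N$, and $\eta_j>4F/\sqrt N$ for $1\le j\le j_*$. Let $\mathcal F_0=\{0\}$, and let $\mathcal F_j$ be an $\eta_j$-net as above for $1\le j\le j_*$. Put

$$\xi(f)=\big(V_f(s_{h+1}^\tau)-\mathbb P_hV_f(z_h^\tau)\big)_{\tau\in\mathcal D^{\rm p}}.$$

Then $\xi(0)=0$ and $\|\xi(f)-\xi(f')\|_\infty\le2\|f-f'\|_\infty$.

Apply (4) to $\xi(f)-\xi(f')$ for every pair in $\mathcal F_j\times\mathcal F_{j-1}$ at distance at most $3\eta_j$. Use $b=6\eta_j$ and

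$$t=t_j=\iota+\log(|\mathcal F_j||\mathcal F_{j-1}|)\lesssim\iota F^2/\eta_j^2.$$

All these bounds hold except with probability $2j_*e^{-\iota}$.

Now telescope $\xi(f)$ along the nearest net points to $f$. The remainder at level $j_*$ has Euclidean norm at most $2\eta_{j_*}\sqrt n\le16F$. Therefore, for all $w$ and $f$,

$$|\langle w,\xi(f)\rangle|\lesssim\sum_{j=1}^{j_*}\sqrt\iota\,\big(\eta_j\|w\|_*+F\|w\|_2\big)+F\|w\|_2\lesssim p(w).$$

This is the second claim. Summed over $h$, the failure probability is at most $6N|\mathcal Z_0|He^{-\iota}\le\delta/10$. ∎

### B.2 Proof of Proposition 4.2

Fix $h$, and define

$$U_t(f)=\mu_h\big(f(\cdot,\alpha_t(\cdot))\big)-\langle m_h,f\rangle.$$

Since $\alpha_t$ is greedy for $f_t$, and $\mu_h$ is linear,

$$U_t(f_t)=\mu_h(V_{f_t})-\langle m_h,f_t\rangle\ge\Delta_h,\qquad\frac1T\sum_tU_t(f)=\mu_h(f(\cdot,\hat\pi_h))-\langle m_h,f\rangle.\tag{5}$$

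Neither statement requires $\mu_h$ to be positive.

**Regret.** The indices $i_t$ are distinct, so $\sum_t\|g_t\|^2\le\Gamma^2$. Expand $\|f_{t+1}-f\|^2$, use that projection is nonexpansive, and sum over $t$. For all $f\in\mathcal F$ this gives

$$\frac1T\sum_t\langle g_t,f_t-f\rangle\le\frac{F\Gamma}T\le F\Big(2\|u\|_2+\sqrt2\|w_h\|_2+\frac2{\sqrt N}\Big),\tag{6}$$

where we used $\|m_h\|\le\sqrt n\|w_h\|_2$. For $h=1$ we have $\langle g_t,f\rangle=U_t(f)$ exactly.

**The weights $u$.** Let $h\ge2$. Write $\Phi=\Phi_{h-1}^{\mathcal D^{\rm e}}$, $\Lambda=\Lambda_{h-1,\lambda_0}^{\mathcal D^{\rm e}}$ and $\kappa=\|m_{h-1}\|_{\Lambda^{-1}}$. Since $\Phi^\top\Phi=\Lambda-\lambda_0I$,

$$\|u\|_2\le\kappa,\qquad\|u\|_\infty\le\kappa/\sqrt{\lambda_0},\qquad\|\Phi^\top u-m_{h-1}\|\le\sqrt{\lambda_0}\,\kappa.\tag{7}$$

On $\Omega$ we have $\Lambda_{h-1,\lambda_0}^{\mathcal D^{\rm p}}\preceq3\Lambda$, and hence $\kappa\le\sqrt3\|w_{h-1}\|_2$.

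**Three martingales.** Condition on the planning half and on the points $(z_{h-1}^i)_{i\le n}$ of the extraction half. This fixes $u$, $\kappa$ and $m_h$. The states $s_h^i$ remain independent, with their transition laws.

Let $\mathbb E_t$ condition further on $i_1,\dots,i_{t-1}$ and on the states $s_h^i$ of those indices. Then $f_t$ and $\alpha_t$ are determined, and $i_t$ is uniform over more than $n/2$ unused indices. Set

$$X_t=u_{i_t}\phi\big(s_h^{i_t},\alpha_t(s_h^{i_t})\big),\qquad Y_t=u_{i_t}\phi(z_{h-1}^{i_t}),\qquad M_t=n\,\mathbb E_tY_t.$$

Both $X_t$ and $Y_t$ have norm at most $\kappa/\sqrt{\lambda_0}$ and conditional second moment at most $2\kappa^2/n$. We have $M_1=\Phi^\top u$. Removing one index from the average that defines $M_t$ gives

$$M_{t+1}-M_t=-\frac n{n-t}\,(Y_t-\mathbb E_tY_t).$$

Consider the three martingales with increments

$$X_t-\mathbb E_tX_t,\qquad F^{-1}\langle X_t-\mathbb E_tX_t,f_t\rangle,\qquad M_{t+1}-M_t.$$

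Each has increments of norm at most $4\kappa/\sqrt{\lambda_0}$, and conditional second moments summing to at most $4\kappa^2$. By Lemma C.3, except with probability $6e^{-\iota}$, all three stay within $4\kappa\sqrt\iota$ of zero. With (7), this gives $\|M_t-m_{h-1}\|\le8\kappa\sqrt\iota$ for all $t$.

For $f\in\mathcal F$, the function $f(\cdot,\alpha_t(\cdot))$ takes values in $[0,H]$. By (1),

$$|\langle\mathbb E_tg_t,f\rangle-U_t(f)|=\big|\big\langle M_t-m_{h-1},\ \mathbb P_{h-1}[f(\cdot,\alpha_t(\cdot))]\big\rangle\big|\le16F\kappa\sqrt\iota.$$

Also $g_t-\mathbb E_tg_t=n(X_t-\mathbb E_tX_t)$ and $n/T=2$. Thus, simultaneously for all $f\in\mathcal F$,

$$\frac1T\sum_t\big(U_t(f_t)-U_t(f)\big)\le\frac{F\Gamma}T+48F\kappa\sqrt\iota.$$

Take a union bound over $h$, which costs $6He^{-\iota}\le\delta/10$. With $w_0=0$, (5) and (6) now show that on $\Omega$, for every $h$ and $f\in\mathcal F$,

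$$\Delta_h-\big[\mu_h(f(\cdot,\hat\pi_h))-\langle m_h,f\rangle\big]\lesssim F\big(\sqrt\iota\|w_{h-1}\|_2+\|w_h\|_2+N^{-1/2}\big).\tag{8}$$

**Telescoping.** The Bellman equation gives $\langle m_h,Q_h^{\hat\pi}-r_h\rangle=\mu_{h+1}(V_{h+1}^{\hat\pi})$, which is zero at $h=H$. Therefore

$$V_1^{\hat\pi}(s_0)=\sum_{h=1}^H\Big[\langle m_h,r_h\rangle+\mu_h(V_h^{\hat\pi})-\langle m_h,Q_h^{\hat\pi}\rangle\Big].$$

Because (8) is uniform in $f$, it applies to the data-dependent function $Q_h^{\hat\pi}\in\mathcal F$. Summing over $h$ proves the proposition. ∎

### B.3 Proof of Theorem 4.3

Work on the intersection of $\Omega$ with the events of Propositions 4.1 and 4.2. It has probability at least $1-\delta$. Fix any policy $\pi$.

**Step 1: absorbing small terms.** Let $\Lambda=\Lambda_{h,\lambda}^{\mathcal D}$ with $\lambda\ge1$. By (1),

$$1=\langle\bar\phi_h^\pi,\mathbf 1\rangle\le\|\bar\phi_h^\pi\|_{\Lambda^{-1}}\sqrt{\lambda(N+4R_Q^2)}.$$

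So $\Psi_h^{\mathcal D}(\pi;R_Q)\ge R_Q/\sqrt{N+4R_Q^2}$. If $R_Q^2\ge N$, the theorem follows because values lie in $[0,H]$. Otherwise,

$$F/\sqrt N\le\sqrt5\,H\,\Psi_h^{\mathcal D}(\pi;R_Q)\qquad\text{for every }h.\tag{9}$$

**Step 2: pessimism.** Proposition 4.1 and $\|r_h\|\le R_r$ give

$$J(w)\ge L(w,v)+(c_0-c_1)\sum_hp(w_h)$$

for all weights. Recall that $c_0-c_1=c_2$, and note that $p(w_h)\ge F\sqrt\iota\|w_h\|_2$. Proposition 4.2, applied to the maximizer, therefore gives

$$V_1^{\hat\pi}(s_0)\ge\max L-c_2HF/\sqrt N.\tag{10}$$

**Step 3: weights that approximate $\pi$.** For any weights, put $e_h=\|m_h-\bar\phi_h^\pi\|$ and $e_h'=\|m_h'-\bar\phi_h^\pi\|$, with $e_0=0$. By (1), every $f\in\mathcal F$ satisfies

$$\mu_h(V_f)-\langle m_h,f\rangle\ge\mathbb E_\pi[V_f(s_h)-f(z_h)]-2Fe_{h-1}-Fe_h.$$

The expectation is nonnegative. Also $\langle m_h',r_h\rangle\ge\mathbb E_\pi r_h(z_h)-R_re_h'$ and $\|m_h-m_h'\|\le e_h+e_h'$. Using Proposition 4.1 and $R_r\le F$, we obtain

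$$V_1^\pi(s_0)-L(w,v)\lesssim\sum_h\big[\sqrt\iota\|v_h\|_*+R_re_h'+p(w_h)+Fe_h\big].\tag{11}$$

**Step 4: constructing the weights.** Fix $h$, $\mathcal E\in\{\mathcal D_1,\mathcal D\}$ and $\lambda\ge1$. Write

$$\bar\phi=\bar\phi_h^\pi,\quad\Lambda=\Lambda_{h,\lambda}^{\mathcal E},\quad a=\mathbb E_\pi\|\phi(z_h)\|_{\Lambda^{-1}},\quad b=\|\bar\phi\|_{\Lambda^{-1}},\quad\ell=\operatorname{rk}_\lambda K_h^{\mathcal E}.$$

Let $\Phi$ be the evaluation map of the planning half of $\mathcal E$. We claim that some vector $x$ with $\|x\|_2\le1$ satisfies

$$\|x\|_*\le2\min(a,\sqrt\ell\,b)+\tfrac1N,\qquad\|x\|_2\le2b+\tfrac1N,\qquad\|\Phi^\top x-\bar\phi\|\le10\sqrt{\iota\lambda}\,b+\tfrac1N.\tag{12}$$

Set $\lambda'=\lambda_0+\lceil\lambda\rceil\le12\iota\lambda$ and $\tilde\Lambda=\lambda'I+\Phi^\top\Phi$. By (3), $\Lambda\preceq4\tilde\Lambda$. Thus every $\psi$ in the RKHS satisfies

$$\|\Phi\tilde\Lambda^{-1}\psi\|_2\le\|\psi\|_{\tilde\Lambda^{-1}}\le\min\big(\|\psi\|,\,2\|\psi\|_{\Lambda^{-1}}\big).\tag{13}$$

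*Case $a<\sqrt\ell\,b$.* Here $\ell\ge1$, so $\lambda<N$ and $\lambda'$ is one of the dictionary's regularization levels. Let $[z]\in\mathcal Z_0$ be a point nearest to $z$ in feature distance. Take

$$\psi=\mathbb E_\pi\phi([z_h]),\qquad x=\Phi\tilde\Lambda^{-1}\psi.$$

Then $x$ is a convex combination of dictionary elements, and (13) gives the bounds on $\|x\|_*$ and $\|x\|_2$. Moreover,

$$\Phi^\top x-\bar\phi=-\lambda'\tilde\Lambda^{-1}\bar\phi+(I-\lambda'\tilde\Lambda^{-1})(\psi-\bar\phi),$$

which has norm at most $2\sqrt{\lambda'}\,b+1/N$.

*Case $a\ge\sqrt\ell\,b$.* Let $\Pi$ project onto the eigenvectors of $\Phi^\top\Phi$ with eigenvalue above $\lambda'$. Its rank is at most $\ell$, by monotonicity of eigenvalues. Take $x=\Phi\tilde\Lambda^{-1}\Pi\bar\phi$. Since $\Pi$ commutes with $\tilde\Lambda$, (13) gives $\|x\|_2\le\min(1,2b)$.

The vector $x$ lies in the span of at most $\ell$ orthonormal dictionary elements, so $\|x\|_*\le2\sqrt\ell\,b$. Finally, $\tilde\Lambda\preceq2\lambda'I$ on the range of $I-\Pi$. Hence

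$$\|\Phi^\top x-\bar\phi\|^2=\|\lambda'\tilde\Lambda^{-1}\Pi\bar\phi\|^2+\|(I-\Pi)\bar\phi\|^2\le2\lambda'\|\bar\phi\|_{\tilde\Lambda^{-1}}^2\le96\,\iota\lambda b^2.$$

This proves (12).

**Step 5: conclusion.** Choose $v_h$ from (12) with $\mathcal E=\mathcal D_1$, and $w_h$ with $\mathcal E=\mathcal D$. Each choice may use its own $\lambda$, and all the weights are feasible in Algorithm 1. Substitute them into (11), apply (10), and take the infimum over each $\lambda$. This gives the bound of the theorem plus a term $\lesssim\sqrt\iota\log N\cdot HF/\sqrt N$, which (9) absorbs. ∎

### B.4 Proof of Corollary 4.6

Work on the event of Appendix B.3. Let $\mathcal E\in\{\mathcal D_1,\mathcal D\}$ have size $q$. For $t>0$, take $\lambda=\lambda_0+qt/C$. By (3) and Assumption 4.5,

$$\Lambda:=\Lambda_{h,\lambda}^{\mathcal E}\succeq\tfrac14(\lambda I+q\Sigma_h^{\rm b})\succeq\tfrac q{4C}(tI+\Sigma_h^\pi).$$

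Hence $\mathbb E_\pi\|\phi(z_h)\|_{\Lambda^{-1}}^2\le4C\mathcal N(t)/q$. Since $\bar\phi_h^\pi(\bar\phi_h^\pi)^\top\preceq\Sigma_h^\pi$, we also have $\|\bar\phi_h^\pi\|_{\Lambda^{-1}}^2\le4C/q$. Therefore

$$\Psi_h^{\mathcal E}(\pi;\rho)\le2\sqrt{C\mathcal N(t)/q}+2\rho\sqrt t+2\rho\sqrt{\lambda_0C/q},$$

and Theorem 4.3 gives the first claim.

For the table, use $\sum_j\sigma_j/(\sigma_j+t)\le D+t^{-1}\sum_{j>D}\sigma_j$ and optimize over $D\ge0$. For $t\le1$, the four rows give, respectively,

$$\mathcal N(t)\le d,\qquad\mathcal N(t)=O(\log^{1/d}(e/t)),\qquad\mathcal N(t)=O(t^{-1/d}),\qquad\mathcal N(t)\le1/t.$$

Take $t\to0$, $t=C/q$, $t=(C/(q\rho^2))^{d/(d+1)}$ and $t=\rho^{-1}\sqrt{C/q}$ in the four cases.

Finally, suppose that $k$ has Mercer eigenvalues $\tilde\sigma_j$ and eigenfunctions bounded by $C_\psi$. The component of $\phi(z)$ orthogonal to the first $D$ Mercer directions has squared norm at most $C_\psi^2\sum_{j>D}\tilde\sigma_j$. This also bounds $\sum_{j>D}\sigma_j$, so the same estimates apply. ∎

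### B.5 Proof of Theorem 4.7

We apply Assouad's method to two families, one for each term. The larger of the two terms is at least half their sum.

**Common construction.** The states are $0,1,\dots,D$, with $s_0=1$ and with $0$ absorbing. The actions are $(b,y)\in\{0,1\}\times\{-1,0,1\}$. For orthonormal vectors $e_\dagger,e_0,e_1,e_1',\dots,e_D'$, set

$$\phi(0,\cdot)=e_\dagger,\qquad\phi(i,(b,y))=\big(e_b+\sqrt{D\sigma}\,y\,e_i'\big)/\sqrt2.$$

From a nonzero state, the process either is absorbed or moves to a uniform state in $[D]$. State $0$ has reward zero, and label noise is standard Gaussian.

The behavior policy starts at $s_0$. With $\beta=4/C\le1/(8H)$, it plays $(0,0)$ with probability $1-\beta$ and each of $(1,\pm1)$ with probability $\beta/2$.

Let $\theta_{1,i}=0$, and let $\theta_{h,i}\in\{\pm1\}$ for $h\ge2$. At a nonzero state $i$, the two families are as follows.

1. *Unknown rewards.* There is no absorption, and $r_h=\frac12+\eta y\theta_{h,i}$. Here $\eta=\frac1{12}\min\{R_r\sqrt\sigma,\sqrt{CD/N_1},1\}$.
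2. *Unknown transitions.* The reward is $1$, and the absorption probability is $\gamma_b-\eta y\theta_{h,i}$. Here $\gamma_0=1/(8H)$, $\gamma_1=1/2$ and $\eta=\frac1{12}\min\{R_Q\sqrt\sigma,\sqrt{CD/N},1/H\}$.

In both families, $\pi_h^*(i)=(0,\theta_{h,i})$ is optimal.

**Norm bounds.** Let $0\le V\le H$, and read off the coefficients in the orthonormal system. In the first family,

$$\|r_h\|^2\le1+2\eta^2/\sigma,\qquad\|\mathbb P_hV\|^2\le5H^2.$$

In the second family,

$$\|r_h\|\le2,\qquad\|\mathbb P_hV\|^2\le H^2(5+2\eta^2/\sigma).$$

In both cases $\|r_h\|\le\min(R_r,F/3)$ and $\|\mathbb P_hV\|\le2F/3$. So Assumption 3.1 holds.

**Spectrum and coverage.** Let $B=e_0e_0^\top+\sigma\sum_ie_i'e_i'^\top$. Then

$$\Sigma_h^{\pi^*}\preceq B+\Pr\nolimits_{\pi^*}(s_h=0)\,e_\dagger e_\dagger^\top,$$

which gives the claim about eigenvalues.

The behavior policy is unabsorbed with probability at least $1-H(\gamma_0+\beta)\ge3/4$. Its two signs of $y$ are equally likely, so cross terms cancel. For $h\ge2$,

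$$\Sigma_h^{\rm b}\succeq\tfrac{3\beta}8B+\Pr\nolimits_{\rm b}(s_h=0)\,e_\dagger e_\dagger^\top.$$

We have $3\beta/8\ge1/C$ and $\Pr_{\rm b}(s_h=0)\ge\Pr_{\pi^*}(s_h=0)$, so coverage holds for $h\ge2$. At $h=1$, the behavior policy plays the action of $\pi^*$ with probability $1-\beta\ge1/C$.

**Testing.** Flip one sign $\theta_{h,i}$. This changes only the observation that follows a visit to $i$ at step $h$ with $y\ne0$. The expected number of informative visits is at most $q\beta/D$, where $q=N_1$ in the first family and $q=N$ in the second.

Each visit contributes a Kullback–Leibler divergence of $2\eta^2$ in the first family, and at most $4\eta^2/(\frac14-\eta^2)\le17\eta^2$ in the second. The total is at most $68q\eta^2/(CD)\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

Let $\omega_h$ be the probability that $\hat\pi_h$ selects $y\ne\theta_{h,i}$, averaged over $i\in[D]$. For uniformly random signs, the testing bound gives $\mathbb E\omega_h\ge1/4$ for every $h\ge2$.

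**Loss.** In the first family, $\operatorname{SubOpt}(\hat\pi)\ge\eta\sum_{h\ge2}\omega_h$. Its expectation is $\gtrsim H\eta$.

In the second family, $\pi^*$ survives step $h\ge2$ with conditional probability $1-\gamma_0+\eta$. The policy $\hat\pi$ survives with conditional probability at most $1-\gamma_0+\eta-\eta\omega_h$. At step 1 the corresponding numbers are both $1-\gamma_0$. All these numbers lie in $[1-\gamma_0,1]$, and $(1-\gamma_0)^H\ge7/8$. Telescoping the products of survival probabilities gives

$$\operatorname{SubOpt}(\hat\pi)\ge\tfrac78\,\eta\sum_{h=2}^{H-1}(H-h)\,\omega_h.$$

Its expectation is $\gtrsim H^2\eta$. In each family, some choice of signs attains at least the average loss. ∎

## C Supporting Lemmas

**Lemma C.1 (Convex Concentration; Talagrand, 1995).** Let $\xi$ have independent coordinates in $[-b,b]$, and let $A$ be closed and convex. For $x\ge0$,

$$\Pr(\xi\in A)\,\Pr(\operatorname{dist}(\xi,A)\ge x)\le e^{-x^2/(16b^2)},$$

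where the distance is Euclidean.

**Lemma C.2 (Dual Sudakov Inequality; Pajor and Tomczak-Jaegermann, 1986).** Let $|\cdot|$ be any norm on a finite-dimensional Euclidean space, and let $g$ be a standard Gaussian vector. The Euclidean unit ball can be covered by at most $\exp(c(\mathbb E|g|)^2/\eta^2)$ balls of $|\cdot|$-radius $\eta$, where $c$ is an absolute constant.

**Lemma C.3 (Martingale Bernstein Inequality; Pinelis, 1994, Theorem 3.4).** Consider a martingale in a separable Hilbert space, started at zero. Suppose that its increments have norm at most $b$, and that their conditional second moments sum to at most $s^2$. With probability at least $1-2e^{-t}$, its norm never exceeds $s\sqrt{2t}+2bt/3$.

**Lemma C.4 (Covariance Concentration).** For a fixed step and a fixed set $\mathcal E$ of $q\le N$ i.i.d. trajectories, (3) holds for all $\lambda\ge\lambda_0$ with probability at least $1-16Ne^{-\iota}$.

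*Proof.* It suffices to treat $\lambda=\lambda_0$. We may also work in finite dimension. Indeed, restrict the quadratic forms to increasing finite-dimensional subspaces with dense union. The resulting events decrease to the desired one.

We use the intrinsic Bernstein inequality (Tropp, 2015, Theorem 7.3.1). Let $X_\tau$ be independent centered symmetric matrices with $\|X_\tau\|\le b$ and $\sum_\tau\mathbb EX_\tau^2\preceq W$. For $x\ge\sqrt{\|W\|}+b/3$,

$$\Pr\Big(\Big\|\sum_\tau X_\tau\Big\|\ge x\Big)\le\frac{8\operatorname{tr}W}{\|W\|}\exp\Big(-\frac{x^2/2}{\|W\|+bx/3}\Big).$$

Put $\psi_\tau=(\lambda_0I+q\Sigma_h^{\rm b})^{-1/2}\phi(z_h^\tau)$ and $X_\tau=\psi_\tau\psi_\tau^\top-\mathbb E\psi_\tau\psi_\tau^\top$. We can take $b=1/\lambda_0$. The sum of the variances is dominated by $\lambda_0^{-1}\sum_\tau\mathbb E\psi_\tau\psi_\tau^\top$, which has norm at most $1/\lambda_0$ and trace at most $q/\lambda_0^2$.

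Raise the top eigenvalue of this matrix to $1/\lambda_0$, and call the result $W$. Then $\operatorname{tr}W/\|W\|\le2N$. At $x=1/2$, the failure probability is at most $16Ne^{-3\lambda_0/28}\le16Ne^{-\iota}$. ∎
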